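# INVERSE REGRESSION WITHOUT LINEARITY FOR POISSON AND JUMP PROCESS PREDICTORS

Claude

*Autonomous unpublished manuscript*

Suppose that a response $Y$ depends on a Poisson process $N$ of finite intensity only through indices $\int\phi_1\,dN,\ldots,\int\phi_p\,dN$, where the $\phi_j$ are bounded. The linearity condition of inverse regression then fails unless the indices reduce to counts in disjoint regions. We show that additivity over points can take its place. If the random walk generated by $\phi=(\phi_1,\ldots,\phi_p)$ is spread out and the link is aperiodic, the dimension-reduction space is identifiable among spread-out indices. It consists of the additive transformations of an augmented inverse regression. Under a polynomial Fourier decay condition on $\phi$, two rounds of regression and one eigenproblem recover $p$ and estimate the space at the rate of one ordinary regression on the state space, for any rate no faster than $n^{-1/2+\delta}$, $\delta>0$. Neither a coverage condition nor smoothness of the link is required. For $s$-Hölder index functions on $[0,1]^d$ the rate is $n^{-s/(2s+d)}$, which we show to be minimax when $s>1$. Corresponding results are given for Lévy processes whose observed jumps of both signs have a Lipschitz density and, when the link is smooth, for classes of Cox and Hawkes processes.

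*AMS subject classifications.* Primary 62G05, 62R10; secondary 60G55, 62C20.

*Key words and phrases.* Cauchy functional equation, minimax rate, point process, sliced inverse regression.

**1. Introduction.** Sliced inverse regression (SIR) estimates the few linear functionals of a predictor on which a response depends, without a model for the link. See Li (1991), and Ferré and Yao (2003) for curves. Hsing and Ren (2009) formulated the problem through the reproducing kernel Hilbert space (RKHS) of a second-order process, so that no Hilbert space of sample paths is needed. Their formulation therefore makes sense for event times, spatial patterns and other predictors that are atomic measures. Their theory, however, rests on a linearity condition that is very restrictive for such predictors. The purpose of this paper is to find what replaces it.

Let $T$ be a complete separable metric space, and let $N$ be a Poisson process on $T$ with an unknown, finite, nonzero intensity measure $\mu$. Write $N\psi=\int\psi\,dN$. The predictor is the second-order process $X_A=N(A)-\mu(A)$, indexed by Borel sets. Its closed span $L_X^2$ consists of the centered variables $N\psi$, $\psi\in L^2(\mu)$. The response $Y$ takes values in a standard Borel space. For a bounded Borel function $\phi=(\phi_1,\ldots,\phi_p)^T$, the two basic conditions of Hsing and Ren read as follows:

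(IR1) The conditional law of $Y$ given $N$ is $q(\cdot\mid N\phi)$ for some Markov kernel $q$.

(IR2) For every $\xi\in L_X^2$, $\mathrm E(\xi\mid N\phi)$ is an affine function of $N\phi$.

We call $q$ the link. The effective dimension-reduction space is represented by
$$\mathcal E=\operatorname{span}\{\phi_1,\ldots,\phi_p\}\subset L^2(\mu).$$

Two difficulties arise. Condition (IR2) holds only when $\mathcal E$ is spanned by indicators of disjoint sets, and otherwise SIR estimates, in general, a nonlinear distortion of $\phi$. Moreover, (IR1) by itself is vacuous, since there is a single index for which every response satisfies it.

Our solution is to examine the inverse regression at several points at once. The effect of points $t_1,\ldots,t_j$ is a function of $\phi(t_1)+\cdots+\phi(t_j)$, and the function is the same for all $j$. The distortion can thus be removed by finding the transformations that make these effects add. The other points of the pattern serve two purposes. Used as part of the response, they make the method exhaustive. Averaged out, they smooth the link.

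We prove that this identifies $\mathcal E$ when the indices are spread out and the link is aperiodic (Theorem 4). Under a further Fourier decay condition on $\phi$, it gives an estimator whose rate is that of one ordinary regression on $T$, down to $n^{-1/2+\delta}$ (Theorem 8). The link need only be measurable, and the rate does not deteriorate with $p$.

Minimax rates for functional SIR were obtained by Chen et al. (2023). They assume both linearity and coverage, the latter meaning that the inverse regression spans the whole space. Methods that avoid linearity, such as those of Ma and Zhu (2012) for vectors and Chen, Hall and Müller (2011) for curves, rely on smooth conditional laws or links. For count predictors, Cook and Li (2009) and Taddy (2013) postulate an exponential family for the predictor given the response.

Model (IR1) is also the probabilistic form of the Deep Sets architecture of Zaheer et al. (2017), whose expressive power is studied by Wagstaff et al. (2019). The closest estimation theory known to us is that of Horowitz and Mammen (2007). They obtain optimal rates for additive models with an unknown link, using nonconvex penalized least squares, a smooth univariate link and a fixed number of summands. Sources of individual techniques are given where they are used.

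Section 2 describes the RKHS of a Poisson process and the two difficulties above. Section 3 contains the key inequality and the identification theorem. The estimator and its asymptotic theory are in Section 4. Section 5 treats three classes of predictors and gives lower bounds. The proofs are in Section 6.

Our results concern identifiability and rates. The constants depend on the link and can be very large, because the procedure uses patterns with many points. Finite-sample efficiency and the data-driven choice of tuning constants are not addressed.

**2. The RKHS of a Poisson process.** The facts on Poisson processes used below can be found in Last and Penrose (2018). The covariance of $X$ is $R(A,B)=\mu(A\cap B)$. Loève's isometry maps $N\psi-\int\psi\,d\mu$ to the set function $A\mapsto\int_A\psi\,d\mu$, so both $L_X^2$ and the RKHS of $R$ are copies of $L^2(\mu)$.

Put $\nu=\mu/\mu(T)$. For subspaces of $L^2(\nu)$, let $\Delta(\cdot,\cdot)$ be the operator norm of the difference of their orthogonal projections. It has the same value in $L_X^2$ and in the RKHS. For a function $g$ of the response, write $m_g(x)=\int g(y)\,q(dy\mid x)$.

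PROPOSITION 1. (a) *Under* (IR1), *if $\mathrm Eg^2(Y)<\infty$, then*
$$\mathrm E[g(Y)X_A]=\int_A\{G(\phi(t))-G(0)\}\,\mu(dt),\qquad G(a)=\mathrm E\,m_g(N\phi+a).$$

(b) *Condition* (IR2) *holds if and only if $\mathcal E$ is spanned by indicators of disjoint sets.*

(c) *There is a bounded Borel function $\phi:T\to\mathbb R$ for which every response satisfies* (IR1).

For instance, take Lebesgue intensity on $[0,1]$, so that $X_{[0,t]}$ has the covariance of Brownian motion. Take also the exponential link of Example 1 in Hsing and Ren (2009), $Y=\exp(N\phi)+\varepsilon$. By (a), inverse regression with $g(y)=y$ returns a multiple of $e^\phi-1$, whereas for Brownian motion it returns a multiple of $\phi$. Part (c) is a measurable version of an encoding argument familiar from Zaheer et al. (2017) and Wagstaff et al. (2019). It shows that the indices must be restricted.

Some indices may be counts. We therefore let $\phi$ take values in the group
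$$\mathbb G=\mathbb Z^{p_0}\times\mathbb R^{p_1},\qquad p=p_0+p_1,$$
with Haar measure $dx$, maximum norm $|\cdot|$ and closed balls $B(x,r)$. The case $p_0=0$ contains the main ideas. Fix a positive integer $C_0$ with $|\phi|\le C_0$.

Let $U_1,U_2,\ldots$ be i.i.d. with law $\nu$, let $\rho$ be the law of $\phi(U_1)$, and put $S_j=\phi(U_1)+\cdots+\phi(U_j)$. Let $\Sigma_j$ be the support of the convolution power $\rho^{*j}$. Then $\Sigma=\bigcup_{j\ge0}\Sigma_j$ is a semigroup. Consider the following conditions:

(J1) The support of $\rho$ generates the group $\mathbb G$, and some $\rho^{*j}$ is not singular with respect to $dx$.

(J2) For distinct $a,a'\in\Sigma$, the set of $x\in\Sigma$ with $q(\cdot\mid a+x)\ne q(\cdot\mid a'+x)$ has positive Haar measure.

Under (J1) we say that $\phi$ is *spread out*. Its coordinates are then linearly independent. Under (J2) we say that the link is *aperiodic*.

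PROPOSITION 2. *Assume* (J1).

(a) *There are $k\ge1$, $c_0>0$ and $x_0\in\mathbb G$ such that*
$$\sum_{j=1}^k\rho^{*j}\ge c_0\,dx\quad\text{on }B(x_0,2C_0).\tag{1}$$

(b) *If every nonzero member of $\mathcal E$ takes both signs with positive probability, then $\Sigma=\mathbb G$.*

(c) *Assume also* (J2), *and let $a,a'\in\Sigma$. If $q(\cdot\mid a+x)=q(\cdot\mid a'+x)$ for $\rho^{*r}$-almost every $x$, for all large $r$, then $a=a'$.*

In case (b), (J2) says only that no nonzero shift leaves $q$ unchanged almost everywhere. If $p_0=0$, then (J2) holds, whatever $\Sigma$ may be, for $Y=\ell(N\phi)+\varepsilon$ with independent noise and a real analytic $\ell$ having no nonzero period. Symmetric links such as $x_1^2$ and $x_1x_2$ are included.

**3. The additive structure of inverse regression.** Assign the points of $N$ to $N'$ or $N''$ by independent tosses of a fair coin. These are independent Poisson processes with intensity $\mu/2$. We regard $N'$ as the predictor and $(Y,N'')$ as the response. A response augmented by part of the predictor is also used, in Gaussian models, by Damian, Lee and Bruna (2025).

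Let $\mathcal Z(\omega)$ be the conditional law of $(Y,N'')$ given $N'=\omega$. For a bounded function $W=w(Y,N'')$, put
$$z_j(t_1,\ldots,t_j)=\mathrm E(W\mid N'=\delta_{t_1}+\cdots+\delta_{t_j}).$$
The function $z_1$ is the counterpart of $G\circ\phi$ in Proposition 1(a). Under (IR1),
$$z_j(t_1,\ldots,t_j)=\Gamma(\phi(t_1)+\cdots+\phi(t_j)),\tag{2}$$
where
$$\Gamma(a)=\mathrm E\int w(y,N'')\,q(dy\mid a+N''\phi)$$
does not depend on $j$. If $\Gamma$ is one-to-one, each coordinate $f$ of its inverse satisfies
$$f(z_j(t_1,\ldots,t_j))=f(z_1(t_1))+\cdots+f(z_1(t_j)).\tag{3}$$

This is a linear equation for $f$ in terms of estimable quantities. The next result shows that every solution has $f\circ z_1\in\mathcal E$, and that approximate solutions are close to $\mathcal E$ with no loss of rate.

THEOREM 3. *Assume* (1). *There is a constant $C$, depending only on $p,k,c_0$ and $C_0$, such that for all $\psi\in L^2(\nu)$ and all Borel functions $F:\mathbb G\to\mathbb R$,*
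$$\inf_{v\in\mathbb R^p}\|\psi-v^T\phi\|_{L^2(\nu)}\le C\max_{1\le j\le2k}\Big\|F(S_j)-\sum_{i=1}^j\psi(U_i)\Big\|_{L^2}.$$

The proof reduces the statement to a local form of the stability theorem of Hyers (1941) for Cauchy's equation. Related projection inequalities, under a Poincaré inequality for the summands, appear in Johnson and Barron (2004). Here $\rho$ itself may be singular, as it is when $\phi$ traces a curve in $\mathbb R^p$.

THEOREM 4. *Assume* (IR1), (J1) *and* (J2).

(a) *$\mathcal Z(N')$ and $N'\phi$ generate the same $\sigma$-field, up to null sets.*

(b) *A function $\psi\in L^2(\mu)$ belongs to $\mathcal E$ if and only if $N'\psi$ is almost surely a measurable function of $\mathcal Z(N')$.*

(c) *If another bounded function $\widetilde\phi$, of any dimension, satisfies* (IR1) *and* (J1), *then the span of its coordinates contains $\mathcal E$.*

REMARKS. (a) Neither condition can be dropped. Proposition 1(c) shows that competitors $\widetilde\phi$ must be restricted. As for (J2), suppose that $\mu$ has no atoms and that $q(\cdot\mid x+v)=q(\cdot\mid x)$ for all $x$ and some $v\ne0$. Then $\phi+v1_A$ satisfies (IR1) with the same link. If $\nu(A)$ is small and positive, it also satisfies (J1), and $1_A\notin\mathcal E$. Its span is thus a different space of dimension $p$.

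(b) Part (c) remains true for any point process whose null events are also null for the Poisson law. Indeed, two representations of the conditional law of $Y$ then agree for Poisson-almost every pattern.

**4. Estimation and asymptotic theory.** Let $(N_i,Y_i)$, $1\le i\le n$, be i.i.d. copies of $(N,Y)$. For $u\in\mathbb R^p$, let $u^c$ denote its last $p_1$ coordinates. To obtain rates we impose the following condition:

(J3) For some $\gamma>0$, and all 1-Lipschitz functions $h:T\to[-1,1]$,
$$\Big|\int h\,e^{iu^T\phi}\,d\nu\Big|\le C_0|u^c|^{-\gamma}\qquad\text{whenever }u^c\ne0.$$

This does not involve the link. Suppose, for example, that $T=[0,1]^d$, that $\nu$ has a Lipschitz density, and that $\phi$ is real analytic near $T$ with $1,\phi_1,\ldots,\phi_p$ linearly independent. Then (J3) follows from van der Corput's estimate [Stein (1993), Chapter VIII], and it persists if the total count is added as an index. Section 5 gives nonanalytic examples.

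The procedure uses a bound $\bar p\ge p$, a number $\delta\in(0,1/2)$ and an integer $l\ge2$. Choose integers
$$M=2\bar p+1,\qquad\alpha\ge lM(1+1/\delta),\qquad r_0>(\alpha+1+\bar p)/\gamma.$$
Choose also $\epsilon_n\to0$ with $\epsilon_n\ge n^{-1/2+\delta}$, and put $\tau=\epsilon_n^2$. Let $\mathcal S_D$ be the $L^2$-Sobolev space of order $\alpha$ on $\mathbb R^D$. For $D\le lM$ it is an RKHS, and its norm controls Lipschitz constants.

We first construct $W$. Let $g$ range over the indicators of a countable algebra that generates the $\sigma$-field of the response. These are the slices. Let $h$ range over the functions $\min\{1/i,\operatorname{dist}(t,T\setminus O)\}$, where $i\ge1$ and $O$ belongs to a countable base of $T$ that contains $T$ and is closed under finite intersections. These functions are 1-Lipschitz, and their span is dense in $L^1(\nu)$ for every $\nu$.

For $r\ge r_0$ and each choice of $g,h_1,\ldots,h_r$, define a test function of $(y,\omega)$ as follows. If $\omega$ has exactly $r$ points, it is the average of $g(y)h_1(t_1)\cdots h_r(t_r)$ over their orderings. Otherwise it is zero. Enumerate these functions as $w_1,w_2,\ldots$. Draw $\theta=(\theta_1,\theta_2,\ldots)$ once, with the $\theta_i$ independent and uniform on $[0,1]^M$, and set
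$$W=\sum_{i\ge1}2^{-i}\theta_i\,w_i(Y,N'')\in[-1,1]^M.\tag{4}$$

Divide the sample into three nearly equal parts. All estimates $\widehat z_j$ below are clipped to $[-1,1]^M$.

*Step* 1. In the first part, keep the subjects for which $N'$ has one point. Regress $W$ on the location of that point, by any method, to obtain $\widehat z_1$.

*Step* 2. For $2\le j\le l$, keep the subjects in the second part for which $N'$ has $j$ points, listed in random order. Regress each coordinate of $W$ on $(\widehat z_1(t_1),\ldots,\widehat z_1(t_j))$ by minimizing the average squared error plus $\tau\|H\|^2$ over $H\in\mathcal S_{jM}$. Let $\widehat z_j$ be the fitted function on $T^j$.

*Step* 3. Pool the points of the third part and divide them at random into groups $(U_1,\ldots,U_l)$. With $\widehat{\mathrm E}$ denoting the average over groups, define for $f\in\mathcal S_M$
$$\widehat V(f)=\widehat{\mathrm E}\,f(\widehat z_1(U_1))^2,$$
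$$\widehat Q(f)=\sum_{j=2}^l\widehat{\mathrm E}\Big[f(\widehat z_j(U_1,\ldots,U_j))-\sum_{i=1}^jf(\widehat z_1(U_i))\Big]^2.$$
Let $\widehat\lambda_1\ge\widehat\lambda_2\ge\cdots$ and $f_1,f_2,\ldots$ be the eigenvalues and eigenfunctions of $\widehat V$ relative to $\widehat Q+\tau\|\cdot\|^2$. Set
$$\widehat p=\#\{i:\widehat\lambda_i>1/\epsilon_n\},\qquad\widehat{\mathcal E}=\operatorname{span}\{f_i\circ\widehat z_1:i\le\widehat p\}.$$

By the reproducing property, Steps 2 and 3 are matrix problems of order $O(n)$. Step 3 is the sample version of (3). It is a relative of the optimal transformations of Breiman and Friedman (1985) and the smallest additive principal components of Donnell, Buja and Stuetzle (1994).

To obtain uniform results, we allow the model to vary with $n$. Call $(\phi_n,q_n)$ a *convergent sequence of models* with limit $(\phi,q)$ if $p_0=0$, $\mu$ is fixed, (J3) holds with fixed constants, $\phi_n\to\phi$ uniformly, and $m_{g,n}\to m_g$ weak-$*$ in $L^\infty(\mathbb R^p)$ for each slice $g$. Condition (J2) is imposed only on the limit. The next three lemmas assume (IR1) and (J1)–(J3), and apply both to a fixed model and to a convergent sequence. We usually suppress the subscript $n$.

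LEMMA 5. *For $W$ in* (4), *the function $\Gamma$ in* (2) *has derivatives up to order $\alpha+1$ in the continuous coordinates, bounded uniformly in $\theta$ and $n$. For almost every $\theta$ and all large $n$, there are maps $\Xi$ and $H_j$, with coordinates in $\mathcal S_M$ and $\mathcal S_{jM}$ and with norms bounded in $n$, such that for $j\le l$, almost everywhere,*
$$\Xi(z_j(t_1,\ldots,t_j))=\sum_{i=1}^j\phi(t_i),\qquad z_j(t_1,\ldots,t_j)=H_j(z_1(t_1),\ldots,z_1(t_j)).$$

From now on fix such a $\theta$. The second identity is the reason why regression on $T^j$ is no harder than regression on $T$.

LEMMA 6. *If $\|\widehat z_1-z_1\|_{L^2(\nu)}=O_p(\epsilon_n)$, then*
$$\|\widehat z_j-z_j\|_{L^2(\nu^j)}=O_p(\epsilon_n),\qquad1\le j\le l.\tag{5}$$

LEMMA 7. *Suppose that* (1) *holds with fixed $c_0$ and $k\le l/2$. Let $\widehat z_1,\ldots,\widehat z_l$ be any clipped estimates that satisfy* (5) *and are independent of the points used in Step* 3. *Then*
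$$\mathrm P(\widehat p=p)\to1\qquad\text{and}\qquad\Delta(\widehat{\mathcal E},\mathcal E)=O_p(\epsilon_n).\tag{6}$$

Together these give the main result.

THEOREM 8. *Assume* (IR1) *and* (J1)–(J3). *There is an $l_0$, not depending on the link, such that the following holds for $l\ge l_0$ and almost every $\theta$. If $\epsilon_n\to0$, $\epsilon_n\ge n^{-1/2+\delta}$, and the regression in Step* 1 *has $L^2(\nu)$ error $O_p(\epsilon_n)$, then* (6) *holds.*

*When $p_0=0$, condition* (J1) *follows from* (J3), *$l_0$ depends only on $\bar p$, $C_0$ and $\gamma$, and the conclusion also holds along every convergent sequence of models.*

REMARKS. (a) The procedure does not use $p$, $p_0$, $\mu$ or $q$. Apart from the choice of test functions, the space $T$ enters only through Step 1.

(b) For a fixed model, (J3) serves only to make $\Gamma$ smooth. It can be omitted if the $m_g$ have derivatives up to order $\alpha+1$ that are bounded uniformly in $g$. This covers, for smooth links, index functions that vanish on part of $T$.

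**5. Examples and optimal rates.** Throughout this section $p_0=0$, and $C^s$ denotes the Hölder space of order $s>0$. Probabilities include the draw of $\theta$. The tuning constants may depend on $s$ and on the constants that define each class.

EXAMPLE 1 (Poisson patterns). Let $T=[0,1]^d$. Let $\mathcal F$ be the set of $\phi$ in a fixed ball of $C^s$ that satisfy (J3) with fixed constants.

COROLLARY 9. *Use piecewise polynomial least squares in Step* 1. *For any link $q$,* (6) *holds with $\epsilon_n=n^{-s/(2s+d)}$, uniformly over every uniformly closed subset of $\mathcal F$ on which* (J2) *holds.*

EXAMPLE 2 (Lévy processes). Let $\{X_t,t\in[0,1]\}$ be a centered, square-integrable Lévy process whose paths are observed. Up to scale, its RKHS is that of Brownian motion. Let $I$ be a known union of two compact intervals, one in $(-\infty,0)$ and one in $(0,\infty)$, on which the Lévy measure has a positive Lipschitz density. The process may have a Gaussian part and infinitely many small jumps.

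Suppose that the law of $Y$ given $X$ is $q(\cdot\mid\int\beta\,dX)$, where $\beta:[0,1]\to\mathbb R^p$ lies in a fixed ball of $C^s$. Suppose also that, for fixed $C_1$ and $\gamma\in(0,1)$,
$$\operatorname{Leb}\{t:|v^T\beta(t)|\le\eta\}\le C_1\eta^\gamma,\qquad|v|=1,\ \eta>0.\tag{7}$$

COROLLARY 10. *If no nonzero shift leaves $q$ unchanged almost everywhere, then $p$ is estimated consistently, and the span of the coordinates of $\beta$ in $L^2[0,1]$ is estimated with error $O_p(n^{-s/(2s+1)})$, uniformly over such $\beta$.*

EXAMPLE 3 (Dependent points). Let $N$ be a finite point process on $[0,1]^d$ whose law $P_N$ satisfies
$$P_N\ge c\,P_\mu\tag{8}$$
for some $c>0$, where $P_\mu$ is the Poisson law with a known reference intensity $\mu$. A Cox process satisfies (8) if its directing measure exceeds $\mu$ with positive probability. A linear Hawkes process on $[0,1]$, started empty, with baseline $b$ and nonnegative excitation of total mass $\kappa<1$, has $j$-point Janossy density at least $b^je^{-b-j\kappa}$. It therefore satisfies (8) with $\mu=be^{-\kappa}\operatorname{Leb}$.

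Let $Y\in[0,1]$ and $\mathrm E(Y\mid N)=m(N\phi)$. Relative to $\mu$, assume (J3), and assume (J2) with $m$ in place of $q$.

COROLLARY 11. (a) *Let $\epsilon_n$ be as in Theorem* 8. *Any estimator of $\mathrm E(Y\mid N)$ with $L^2(P_N)$ error $O_p(\epsilon_n)$ can be converted into estimators that satisfy* (6).

(b) *Suppose that $N(T)$ has an exponential moment, and that $\phi$ and $m$ lie in known balls of $C^s$ and $C^a$, where $a\ge1$ and $a/\bar p>s/d$. Then* (6) *is attained with $\epsilon_n=n^{-s/(2s+d)}$.*

The next result shows that these rates cannot be improved, even when the link and the law of the predictor are known.

PROPOSITION 12. *Let $p=1$, and let $Y$ be Bernoulli with $m(x)=\frac12+\frac14\arctan x$. Consider Example* 1 *with Lebesgue intensity, $s>1$ and $\gamma\le\min(s-1,1)$, or Example* 2 *with $s>0$ and $d=1$. If the other class constants are large enough, then for some $c>0$,*
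$$\liminf_{n\to\infty}\ \inf_{\widetilde{\mathcal E}}\ \sup\ \mathrm P\big(\Delta(\widetilde{\mathcal E},\mathcal E)\ge c\,n^{-s/(2s+d)}\big)>0,$$
*where the infimum is over all estimators and the supremum is over the class of index functions.*

The Poisson models in this proposition also satisfy the assumptions of Example 3.

**6. Proofs.** The letters $c$ and $C$ denote positive constants that may change from line to line.

PROOF OF PROPOSITION 1. Mecke's formula gives
$$\mathrm E[m_g(N\phi)N(A)]=\int_A\mathrm E\,m_g(N\phi+\phi(t))\,\mu(dt),$$
which proves (a).

Assume (IR2), and let $\eta\perp\mathcal E$. The conditional mean of $N\eta-\int\eta\,d\mu$ given $N\phi$ is centered, affine in $N\phi$ and uncorrelated with $N\phi$. It therefore vanishes. By Mecke's formula,
$$\mathrm E(e^{iu^TN\phi})\int\eta\,(e^{iu^T\phi}-1)\,d\mu=0.$$
The first factor is never zero. Differentiating the second twice at $u=0$ shows that $\phi_i\phi_j\in\mathcal E$. Thus $\mathcal E$ is a finite-dimensional subalgebra of $L^\infty(\mu)$, and so is spanned by indicators of disjoint sets. Conversely, given the counts in disjoint sets, the points within each set are i.i.d. and the remaining points are independent of the counts. This gives (IR2) and proves (b).

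For (c), let $\phi$ be a Borel injection of $T$ into a Cantor subset of $\mathbb R$ that is linearly independent over the rationals [Kechris (1995), Section 19]. Then $\omega\mapsto\omega\phi$ is injective on finite counting measures. A Borel injection between standard Borel spaces has a Borel inverse on its range, so $N\phi$ determines $N$. $\square$

PROOF OF PROPOSITION 2. The convolution of two bounded integrable functions is continuous. Hence (J1) provides $j$, $b\in\Sigma_j$ and $\eta>0$ with $\rho^{*j}\ge c\,dx$ on $B(b,2\eta)$. For $y\in\Sigma_i$ we have $\rho^{*i}(B(y,\eta))>0$, and
$$\rho^{*(i+j)}\ge c\,\rho^{*i}(B(y,\eta))\,dx\quad\text{on }B(y+b,\eta).\tag{9}$$
Since $\Sigma-\Sigma=\mathbb G$ and $\Sigma$ is a semigroup, every finite subset of $\mathbb G$ has a translate inside $\Sigma$. Apply this to an $\eta$-net of a ball and use (9). We obtain (1), with any prescribed radius. In particular, $\Sigma$ contains arbitrarily large balls.

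In (b), $\Sigma_1$ lies in no closed half-space bounded by a hyperplane through the origin. Every vector is therefore a nonnegative combination of at most $p$ points of $\Sigma_1$. Rounding the coefficients shows that $\mathbb G=\Sigma+B(0,pC_0)$. As $\Sigma$ contains a translate of $B(0,pC_0)$, it equals $\mathbb G$.

In (c), take $y_0\in\Sigma_i$ with $i$ large, and put $b'=y_0+b$. By (9) and a countable cover, the two kernels agree $dx$-almost everywhere on $b'+\Sigma$. Condition (J2), applied to $a+b'$ and $a'+b'$, gives $a=a'$. $\square$

PROOF OF THEOREM 3. Denote the maximum on the right-hand side by $e$, and assume it is finite. The proof has three steps.

(a) *An approximate Cauchy equation.* Let $S_j'$ be an independent copy of $S_j$. For $1\le i,j\le k$,
$$\|F(S_i+S_j')-F(S_i)-F(S_j')\|_{L^2}\le3e.$$
Put $B=B(x_0,2C_0)$ and $D=B(x_0,C_0)$. By (1), $F\in L^2(B)$ and
$$\int_B\int_B\{F(x+y)-F(x)-F(y)\}^2\,dx\,dy\le Ce^2.\tag{10}$$

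For $a\in B(0,C_0)$, let $F_1(a)$ be the average of $F$ over $a+D$. This is a bounded function. For $a,b\in B(0,C_0)$, let $F_2(a+b)$ be the average of $F(x+y+a+b)$ over $x,y\in D$. By (10) and the Cauchy–Schwarz inequality,
$$|F_2(a+b)-F_1(a)-F_1(b)|\le Ce.$$
Compare the pairs $(a,b)$ and $(a+b,0)$. With $G=F_1-F_1(0)$ and $e'=Ce$, we get
$$|G(a+b)-G(a)-G(b)|\le e'\qquad\text{for }a,b,a+b\in B(0,C_0).\tag{11}$$

(b) *$G$ is nearly linear.* Let $\mathbf e_i$ be the coordinate vectors, $v_i=G(\mathbf e_i)$ and $G_0(a)=G(a)-v^Ta$. Then $G_0$ satisfies (11) and vanishes at $0$ and at each $\mathbf e_i$.

For a continuous coordinate $i$, let $A=\sup_{0\le x\le1}|G_0(x\mathbf e_i)|<\infty$. If $x\le1/2$, doubling gives $|G_0(x\mathbf e_i)|\le(A+e')/2$. If $x\ge1/2$, then $|G_0(x\mathbf e_i)|\le|G_0((1-x)\mathbf e_i)|+e'$. Hence $A\le3e'$.

Also $|G_0(-a)|\le|G_0(a)|+e'$. Every point of $B(0,C_0)$ can be reached from $0$, within that ball, by at most $pC_0$ coordinate steps of length at most one. Therefore $|G_0|\le Ce$ on $B(0,C_0)$.

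(c) *Recovering $\psi$.* For $1\le j\le k$,
$$\|\psi(U_{j+1})-F(S_j+\phi(U_{j+1}))+F(S_j)\|_{L^2}\le2e.$$
Summing the squares and using (1), we obtain
$$\int_T\int_D\{\psi(t)-F(x+\phi(t))+F(x)\}^2\,dx\,\nu(dt)\le Ce^2.$$
Jensen's inequality gives $\|\psi-G\circ\phi\|_{L^2(\nu)}\le Ce$. Step (b) completes the proof. $\square$

PROOF OF THEOREM 4. Let $P_a$ be the law of $(Y_a,N'')$, where $Y_a$ given $N''$ has law $q(\cdot\mid a+N''\phi)$. Then $\mathcal Z(N')=P_{N'\phi}$ and $N'\phi\in\Sigma$ almost surely. If $P_a=P_{a'}$, then $q(\cdot\mid a+x)=q(\cdot\mid a'+x)$ for $\rho^{*r}$-almost every $x$ and every $r$. By Proposition 2(c), $a\mapsto P_a$ is a Borel injection on $\Sigma$. It has a Borel inverse on its range, and (a) follows.

If $N'\psi=F(N'\phi)$ almost surely, conditioning on the number of points shows that the maximum in Theorem 3 is zero. Hence $\psi\in\mathcal E$. The converse is clear, and (b) follows from (a).

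In (c), $\mathcal Z(N')$ is a function of $N'\widetilde\phi$. By (a), so is each $N'\phi_i$. Apply Theorem 3 to $\widetilde\phi$ with $\psi=\phi_i$. $\square$

PROOF OF LEMMA 5. (a) *Smoothness.* Consider the test function $w$ formed from $g,h_1,\ldots,h_r$. Let $\rho_h$ be the image of $h\,d\nu$ under $\phi$. By (J3), the Fourier transform of $\rho_{h_1}*\cdots*\rho_{h_r}$ is bounded by $\min(1,C_0|u^c|^{-\gamma})^{r_0}$. By Fourier inversion on $\mathbb G$, this signed measure has a density $k_w$, whose derivatives up to order $\alpha+1$ are continuous and bounded by a constant not depending on $w$. Its support lies in $B(0,rC_0)$. Hence
$$\Gamma_w(a)=\int m_g(a+x)k_w(x)\,dx$$
has $C^{\alpha+1}$ norm at most $Cr^p$.

The conditional mean of $w(Y,N'')$ given $N'$ is $\pi_r\Gamma_w(N'\phi)$, where $\pi_r=\mathrm P(N''(T)=r)$. Write $\Gamma_{(i)}$ for $\pi_r\Gamma_w$ when $w=w_i$. Then
$$\Gamma=\sum_i2^{-i}\theta_i\Gamma_{(i)}.$$
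Since $\sup_r\pi_rr^p<\infty$, the first assertion follows.

Along a convergent sequence, dominated convergence of the Fourier transforms gives $k_{w,n}\to k_w$ uniformly, and hence in $L^1$. Thus $\Gamma_n\to\Gamma$ pointwise. By the derivative bounds, the convergence holds in $C^\alpha$ on compact sets. Parts (b)–(d) concern the limit model.

(b) *The $\Gamma_w$ separate the points of $\Sigma$.* Suppose that $a,a'\in\Sigma$ and $\Gamma_w(a)=\Gamma_w(a')$ for all $w$. For each $g$ and $r\ge r_0$, the bounded function
$$m_g\Big(a+\sum_{i\le r}\phi(t_i)\Big)-m_g\Big(a'+\sum_{i\le r}\phi(t_i)\Big)$$
is then orthogonal to all products $h_1(t_1)\cdots h_r(t_r)$. So it vanishes $\nu^r$-almost everywhere. The countably many $g$ determine a probability measure, and Proposition 2(c) gives $a=a'$.

(c) *They separate tangent directions.* Suppose that $\partial_v\Gamma_w(a)=0$ for all $w$, where $a\in\Sigma$ and $v\ne0$ is a continuous direction. Appending a factor $h$ to $w$ turns $\Gamma_w(a)$ into $\int\Gamma_w(a+\phi(t))h(t)\,\nu(dt)$. Therefore $\partial_v\Gamma_w(a+\phi(t))=0$ for almost every $t$. By continuity, every $\partial_v\Gamma_w$ vanishes on $a+\Sigma_1$, and by induction on $a+\Sigma$. This set contains a segment parallel to $v$, whose endpoints contradict (b).

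(d) *Almost surely $\Gamma$ has both properties.* We use the probabilistic form of Whitney's argument [cf. Sauer, Yorke and Casdagli (1991)]. Fix $i$ and condition on all $\theta_j$ with $j\ne i$. If $\Gamma(a)=\Gamma(a')$ while $\Gamma_{(i)}(a)\ne\Gamma_{(i)}(a')$, then
$$\theta_i=-\frac{\sum_{j\ne i}2^{i-j}\theta_j\{\Gamma_{(j)}(a)-\Gamma_{(j)}(a')\}}{\Gamma_{(i)}(a)-\Gamma_{(i)}(a')}.$$
The right-hand side is a $C^1$ map from countably many open subsets of $\mathbb R^{2p_1}$ into $\mathbb R^M$. Its range is null because $M>2p_1$. The same argument applies to pairs $(a,v)$ with $\partial_v\Gamma(a)=0$ and $\partial_v\Gamma_{(i)}(a)\ne0$. Taking a union over $i$, we find that almost surely $\Gamma$ is injective on $\Sigma$ and has an injective derivative there.

(e) *The inverse.* Let $K=\Sigma_1\cup\cdots\cup\Sigma_l$, and define $K_n$ likewise from $\phi_n$. Every neighborhood of the compact set $K$ contains $K_n$ for large $n$.

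For $a\in K$, compose $\Gamma$ with a linear map that makes its derivative at $a$ the identity, and apply the inverse function theorem. This gives a neighborhood $B_a$ of $a$, a neighborhood $O_a$ of $\Gamma(a)$ and, for large $n$, maps $\Xi_{a,n}$ on $O_a$ that are bounded in $C^\alpha$. They satisfy $\Xi_{a,n}(\Gamma_n(x))=x$ whenever $x\in B_a$ and $\Gamma_n(x)\in O_a$. By injectivity and compactness, we can shrink $O_a$ so that, for large $n$, the conditions $x\in K_n$ and $\Gamma_n(x)\in O_a$ force $x\in B_a$.

Cover $\Gamma(K)$ by finitely many $O_a$, and combine the $\Xi_{a,n}$ by a fixed smooth partition of unity on a neighborhood of $\Gamma(K)$. The resulting maps $\Xi_n$ have a common compact support, are bounded in $C^\alpha$, and invert $\Gamma_n$ on $K_n$.

Finally, take $H_j(y_1,\ldots,y_j)=\Gamma_n(\sum_i\Xi_n(y_i))$, multiplied by a smooth cutoff equal to one on $[-1,1]^{jM}$. If $p_0>0$, first extend $\Gamma$ to $\mathbb R^p$ by smooth bumps in the discrete coordinates. $\square$

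The next lemma is a standard effective-dimension calculation [cf. Caponnetto and De Vito (2007)].

LEMMA 13. *Let $D\le lM$ and $n'\ge cn$. Let $\Phi_1,\ldots,\Phi_{n'}$ be i.i.d. elements of $\mathcal S_D$ with $|\langle\Phi_i,f\rangle|\le C\sup_{[-1,1]^D}|f|$ for all $f$. Put $A=\mathrm E\,\Phi_1\otimes\Phi_1$, and let $\widehat A$ be its empirical version. Then, uniformly in the law of $\Phi_1$,*
$$\operatorname{tr}\{A(A+\tau)^{-1}\}=o(n\tau),$$
*and with probability tending to one, $\frac12(A+\tau)\le\widehat A+\tau\le\frac32(A+\tau)$.*

PROOF. The space $\mathcal S_D$ embeds in $C^{\alpha-D}$. If the derivatives of $f$ of order less than $\alpha-D$ vanish on a grid of mesh $1/i$ in the cube, Taylor's formula gives $\sup_{[-1,1]^D}|f|\le Ci^{-(\alpha-D)}\|f\|$. These are at most $Ci^D$ linear conditions. The $j$th eigenvalue of $A$ is therefore at most $Cj^{-2(\alpha-D)/D}\le Cj^{-2/\delta}$. Hence the trace is at most $C\tau^{-\delta/2}\le Cn^{\delta/2}$, whereas $n\tau\ge n^{2\delta}$.

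Since $\|\Phi_1\|\le C$,
$$\mathrm E\|(A+\tau)^{-1/2}(\widehat A-A)(A+\tau)^{-1/2}\|_{\mathrm{HS}}^2\le\frac{\mathrm E\|(A+\tau)^{-1/2}\Phi_1\|^4}{n'}\le\frac{C\operatorname{tr}\{A(A+\tau)^{-1}\}}{n\tau}.$$
This tends to zero, which proves the second assertion. $\square$

PROOF OF LEMMA 6. Fix $j$ and one coordinate of $W$, and let $H$ be the corresponding coordinate of $H_j$. Condition on $\widehat z_1$ and on the number $n'$ of subjects retained. With probability tending to one, $n'\ge cn$. Their locations are i.i.d. with law $\nu^j$.

Let $\Phi_i$ represent evaluation at the $i$th vector $(\widehat z_1(t_1),\ldots,\widehat z_1(t_j))$, and write
$$W_i=\langle\Phi_i,H\rangle+b_i+e_i.$$
Here $e_i$ is $W_i$ minus its conditional mean given the locations, so $|e_i|\le2$. By Lemma 5 and the Lipschitz property of $H$, the average of the $b_i^2$ is $O_p(\tau)$.

The ridge estimator satisfies
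$$\widehat H-H=(\widehat A+\tau)^{-1}\Big\{\frac1{n'}\sum_i(b_i+e_i)\Phi_i-\tau H\Big\}.$$
On the event of Lemma 13, it follows that
$$\|A^{1/2}(\widehat H-H)\|\le C\Big\{\Big(\frac1{n'}\sum_ib_i^2\Big)^{1/2}+\Big\|(A+\tau)^{-1/2}\frac1{n'}\sum_ie_i\Phi_i\Big\|+\sqrt\tau\,\|H\|\Big\}.$$
The middle term has mean square at most $4\operatorname{tr}\{A(A+\tau)^{-1}\}/n'=o(\tau)$. So the left-hand side is $O_p(\epsilon_n)$. It equals the $L^2(\nu^j)$ distance between the fitted function and $H(\widehat z_1,\ldots,\widehat z_1)$. The latter is within $O_p(\epsilon_n)$ of the corresponding coordinate of $z_j$. Clipping does not increase the error. $\square$

PROOF OF LEMMA 7. Given their number, the groups in Step 3 are i.i.d. with law $\nu^l$. With probability tending to one there are at least $cn$ of them. Define $V$ and $Q$ as $\widehat V$ and $\widehat Q$, but with expectations in place of averages and $z_j$ in place of $\widehat z_j$.

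Apply Lemma 13, conditionally on the $\widehat z_j$, to $\widehat V$ and to each term of $\widehat Q$. Then use (5) and the bound $|f(y)-f(y')|\le C\|f\|\,|y-y'|$. For any $\eta>0$ and all large $n$, we obtain an event of probability at least $1-\eta$ on which, for all $f\in\mathcal S_M$,
$$\widehat V(f)+\tau\|f\|^2\asymp V(f)+\tau\|f\|^2,\qquad\widehat Q(f)+\tau\|f\|^2\asymp Q(f)+\tau\|f\|^2,\tag{12}$$
$$\|f\circ\widehat z_1-f\circ z_1\|_{L^2(\nu)}\le C\sqrt\tau\,\|f\|.\tag{13}$$
The constants may depend on $\eta$ but not on $n$ or $f$. We work on this event. Theorem 3, with $\psi=f\circ z_1$ and $F=f\circ\Gamma$, gives
$$\operatorname{dist}^2(f\circ z_1,\mathcal E)\le CQ(f).\tag{14}$$

For $f=v^T\Xi$, Lemma 5 gives $Q(f)=0$, $\|f\|\le C|v|$ and $V(f)=\|v^T\phi\|^2\ge c|v|^2$. By (12) and the min–max principle, $\widehat\lambda_p\ge c/\tau$. On the subspace where $f\circ z_1\perp\mathcal E$, which has codimension at most $p$, (14) gives $V\le CQ$. By (12) again, $\widehat\lambda_{p+1}\le C$. Hence $\widehat p=p$ for large $n$.

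Let $f$ lie in the span of $f_1,\ldots,f_p$, with $\widehat V(f)=1$. Then $\widehat Q(f)+\tau\|f\|^2\le C\tau$. So $\|f\|\le C$ and, by (12), $Q(f)\le C\tau$ and $V(f)\ge c$. From (13) and (14),
$$\|f\circ\widehat z_1\|_{L^2(\nu)}\ge c,\qquad\operatorname{dist}(f\circ\widehat z_1,\mathcal E)\le C\epsilon_n.$$
Thus $\widehat{\mathcal E}$ has dimension $p$, and each of its unit vectors is within $C\epsilon_n$ of $\mathcal E$. Since the dimensions are equal, $\Delta(\widehat{\mathcal E},\mathcal E)\le C\epsilon_n$. $\square$

PROOF OF THEOREM 8. Take $l_0=2k$, with $k$ from Proposition 2(a), and combine Lemmas 5–7.

It remains to bound $k$ and $c_0$ when $p_0=0$. Fix $j>(\bar p+1)/\gamma$. By (J3) with $h=1$, the measure $\rho^{*j}$ has a density with a bounded Lipschitz constant, supported in $B(0,jC_0)$. The density integrates to one, so it exceeds some $c>0$ on a ball of some radius $\eta>0$. Here $c$ and $\eta$ depend only on $\bar p$, $C_0$ and $\gamma$. Convolving a fixed number of copies gives (1) with $k$ and $c_0$ depending only on these quantities. It also gives (J1). $\square$

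PROOF OF COROLLARY 9. We use the following result of Mourtada, Vaškevičius and Zhivotovskiy (2021). For $n$ observations with responses in $[-1,1]$ and any design, clipped least squares on a linear space of dimension $D$ has mean squared $L^2$ error at most $CD/n$ plus the squared approximation error.

Take $\delta=d/\{2(2s+d)\}$ and $\alpha\ge s+1$. By Lemma 5, $z_1=\Gamma\circ\phi$ is bounded in $C^s$. Piecewise polynomials on $J^d$ cubes approximate it within $CJ^{-s}$. With $J\asymp n^{1/(2s+d)}$, Step 1 has error $O_p(n^{-s/(2s+d)})$.

Theorem 8 now gives (6) along every convergent sequence for almost every $\theta$, and hence unconditionally, by dominated convergence. The class is compact in the uniform norm. If uniformity failed, it would fail along a convergent subsequence, which is impossible. $\square$

PROOF OF COROLLARY 10. The times and sizes of the jumps with size in $I$ form a Poisson process $N$ on $T=[0,1]\times I$. Put $\phi(t,x)=x\beta(t)$. By the Lévy–Itô decomposition, $\int\beta\,dX=N\phi+\zeta$, where $\zeta$ is infinitely divisible and independent of $N$. So (IR1) holds with link $\widetilde q(\cdot\mid a)=\mathrm E\,q(\cdot\mid a+\zeta)$.

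Integration by parts in $x$ bounds the integral in (J3) by
$$C\int_0^1\min(1,|u^T\beta(t)|^{-1})\,dt.$$
By (7), this is at most $C|u|^{-\gamma}$. Since $I$ contains jumps of both signs, Proposition 2(b) gives $\Sigma=\mathbb R^p$.

Suppose that a shift $v\neq0$ leaves $\widetilde q$ unchanged almost everywhere. For each slice $g$, the bounded function $D_g=m_g(\cdot+v)-m_g$ then satisfies $\mathrm ED_g(a+\zeta)=0$ for almost every $a$. Add an independent standard normal vector to $\zeta$. The sum has a density whose Fourier transform has no zeros, and $D_g$ annihilates all translates of that density. By Wiener's theorem, these translates span a dense subspace of $L^1$ [Rudin (1991), Chapter 9]. Hence every $D_g$ vanishes almost everywhere, contrary to assumption. This proves (J2).

For Step 1, take an integer $b>2s$ and $\alpha\ge b+s+1$. The $x$-derivatives of $z_1(t,x)=\Gamma(x\beta(t))$ up to order $b$ are bounded in $C^s$ as functions of $t$. Let $P_j$ be interpolation in $x$ by polynomials of degree less than $b$ on $2^j$ equal pieces of each component of $I$, and let $P_{-1}=0$. Then $(P_j-P_{j-1})z_1$ has $C^s$ norm in $t$ at most $C2^{-jb}$.

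For $0\le j\le J$, interpolate this function in $t$ by piecewise polynomials on $4^{J-j}$ pieces. The sum of the interpolants lies in a fixed space of dimension at most $C\sum_j2^j4^{J-j}\le C4^J$. Its uniform distance from $z_1$ is at most
$$C2^{-Jb}+C\sum_{j\le J}2^{-jb}4^{-s(J-j)}\le C4^{-sJ}.$$
Clipped least squares with $4^J\asymp n^{1/(2s+1)}$ therefore has error $O_p(n^{-s/(2s+1)})$, and Theorem 8 applies with $\delta=1/(4s+2)$.

The map $\psi\mapsto|I|^{-1}\int_I\psi(\cdot,x)x^{-1}dx$ is bounded from $L^2(\nu)$ to $L^2[0,1]$. On $\mathcal E$ it is a multiple of an isometry, and it sends $\phi_i$ to $\beta_i$. The image of $\widehat{\mathcal E}$ is the required estimator. If $\beta_n\to\beta$ uniformly, then $\zeta_n\to\zeta$ in law, so the smoothed links converge weak-$*$. Uniformity follows as in Corollary 9. $\square$

PROOF OF COROLLARY 11. Consider the auxiliary model with a Poisson predictor of intensity $\mu$ and a Bernoulli response of mean $m(N\phi)$. Let $\widehat m$ be the given estimator, a function of patterns, clipped to $[0,1]$. Writing (4) as $W=w(Y,N'')$, define, for a pattern $\omega$ of $j$ points,
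$$\widehat z_j(\omega)=\mathrm E\big[\widehat m(\omega+N'')\,w(1,N'')+\{1-\widehat m(\omega+N'')\}\,w(0,N'')\big].$$
The expectation is over a Poisson process $N''$ of intensity $\mu/2$. The same formula with the true regression function gives $z_j$. By Jensen's inequality and (8),
$$\pi_j\|\widehat z_j-z_j\|_{L^2(\nu^j)}^2\le C\int\{\widehat m(\omega)-m(\omega\phi)\}^2\,P_\mu(d\omega)=O_p(\epsilon_n^2).$$
Carry out Step 3 with $n$ groups simulated from $\nu^l$. Lemma 7 proves (a).

For (b), pad $\phi$ with zeros to dimension $\bar p$. Take uniform $\epsilon_n$-nets for $\phi$ on $T$ and for $m$ on $[-\log^2n,\log^2n]^{\bar p}$. The logarithms of their sizes are $O(\epsilon_n^{-d/s})$ and $O(\epsilon_n^{-\bar p/a}\log^{2\bar p}n)$, and both are $O(n\epsilon_n^2)$. Since $m$ is Lipschitz and $N(T)$ has an exponential moment, some composition of net elements is within $C\epsilon_n$ of the regression function in $L^2(P_N)$. Least squares over $L$ bounded functions has mean squared error at most a constant times the sum of the smallest squared error and $(1+\log L)/n$ [Györfi et al. (2002), Chapter 7]. Now apply (a). $\square$

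PROOF OF PROPOSITION 12. Let $\chi\ne0$ be smooth, supported in $(0,1)^d$ and orthogonal to the affine functions. Let $\chi_1,\ldots,\chi_{J^d}$ be its rescaled copies on a grid of $J^d$ cubes, where $J\asymp n^{1/(2s+d)}$. For signs $\sigma_i$ and a small $\kappa>0$, put
$$\varphi_\sigma=\varphi_0+\kappa J^{-s}\sum_i\sigma_i\chi_i.$$
In Example 1, take $\varphi_0(t)=t_1/2$ and $\phi=\varphi_\sigma$. In Example 2, take $\varphi_0=1/2$ and $\beta=\varphi_\sigma$. These functions are bounded in $C^s$, and the link is injective.

In Example 2, (7) holds because $\beta\ge1/4$. In Example 1, $\partial_1\phi\ge1/4$, and $\partial_1\phi$ is Hölder of order $s'=\min(s-1,1)$. Substitute $y=\phi(t)$ for $t_1$ in (J3). The inner integral becomes the Fourier transform of an $s'$-Hölder function on a bounded interval. Comparing this function with its shift by $\pi/u$ bounds the transform by $C|u|^{-s'}$. So (J3) holds uniformly in $\sigma$ and $J$.

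The $\varphi_\sigma$ have equal norms and are nearly parallel. The distance $\Delta$ between their spans is therefore at least $c\|\varphi_\sigma-\varphi_{\sigma'}\|$. The Varshamov–Gilbert bound provides $\exp(cJ^d)$ sign vectors for which these distances exceed $c\kappa J^{-s}$.

Since $m$ is Lipschitz and bounded away from $0$ and $1$, the Kullback–Leibler divergence between two sample laws is at most
$$Cn\|\varphi_\sigma-\varphi_{\sigma'}\|^2\le C\kappa^2J^d.$$
For small $\kappa$, Fano's method [Tsybakov (2009), Theorem 2.5] gives the result. $\square$
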